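\documentclass[10pt,reqno]{amsart}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE An Outside Option Can Leave the Iterated Prisoner's Dilemma with No Neutrally Stable Population\vspace{0.7cm}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} In the discounted iterated prisoner's dilemma, with payoffs $t>r>p>s$, a population of defectors is always neutrally stable. We ask whether any population is neutrally stable when players may separate for a fixed payoff $z>p$ and all strategies, pure or mixed, are allowed as residents and as mutants. For every dilemma and every survival probability in $(0,1)$ there is an interval of $z$ for which none is. Stable association below the threshold for conditional cooperation occurs for some parameter values if and only if $t+s>r+p$. Unless living alone is itself stable, it requires infinitely many pure strategies. Apart from boundary curves, we determine exactly when a stable population exists if $t+s\leq r+p$ or $t+s\geq 2r$. For other payoffs we do so outside one triangular region of parameter space.

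\section*{Introduction}

Khodarinova and Webb \cite{KW} added an outside option to the iterated prisoner's dilemma \cite{AH}: before each round either player may end the association for good. They studied the evolution of three strategies, and then of four. Among their findings was a stable mixture of conditional cooperators and defectors, at survival probabilities too low for conditional cooperation alone. The defectors in this mixture stay with each other although they would do better apart, so it cannot be expected to survive the arrival of further strategies. What takes its place? Can some richer polymorphism hold partnerships together where conditional cooperation cannot? Need there be a stable population at all?

In this paper we study these questions with no restriction on memory or randomization. We find that, where living alone and conditional cooperation both fail, no finite polymorphism is neutrally stable. For some parameter values a continuum of strategies, whose users take turns at defecting, is neutrally stable. For others nothing is. The proofs are given in the appendices.

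\section*{The Model}

We use the stochastic game of \cite{KW}. Each period begins with context game $G_0$, in which the two players simultaneously choose to associate or to break up. If both associate they play the prisoner's dilemma $G_1$, with actions $C$ and $D$. Mutual cooperation pays $r$, mutual defection pays $p$, and a defector receives $t$ against a cooperator, who receives $s$. We assume only that
\[
t>r>p>s .
\]
If either player breaks up, both move permanently to $G_2$, which pays $z$ per period. Play continues to the next period with probability $\beta$, where $0<\beta<1$.

A \emph{population} is a probability distribution over all pure strategies. By Kuhn's theorem it may equally be described by the probability of each action after each history. It is \emph{sociable} if its members associate in the first period with positive probability. Let $\pi(\tau,\sigma)$ be the expected total payoff to $\tau$ against $\sigma$. We call $\sigma$ \emph{stable} if it is neutrally stable \cite{MS}: for every population $\tau$,
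\[
\pi(\tau,\sigma)\leq\pi(\sigma,\sigma),\quad\text{and in case of equality}\quad \pi(\tau,\tau)\leq\pi(\sigma,\tau).
\]
In a finite symmetric game, neutral stability implies Lyapunov stability under the replicator dynamics \cite{TJ,BW}. Hence $\sigma$ is stable exactly when, for every finite list of possibly mixed mutant strategies, the state in which everyone plays $\sigma$ is Lyapunov stable. (For the converse, use one mutant at a time.)

If $z\leq p$, always associating and defecting is stable, because a best reply to it never cooperates first. We therefore assume from now on that
\[
p<z<t .
\]
All payoffs will be measured relative to living alone. Denote
\[
T=t-z,\quad R=r-z,\quad P=p-z,\quad S=s-z,\quad \gamma=1-\beta,\quad m=\tfrac12(t+s),
\]
so that $T>0>P>S$ and breaking up is worth $0$.

\section*{Evolutionary Stability}

Three kinds of population will be needed.

\begin{itemize}
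\item The unsociable population $\sigma_B$, whose members break up at once.
\item Conditional cooperation $\sigma_C$, whose members associate and cooperate until there is a defection, and then break up.
\item Turn-taking populations. The partners hold \emph{contests}, in which each cooperates with some probability $q$, until their actions differ. That round starts a fixed schedule which says who defects and who cooperates in every round. Any departure from these rules leads to break-up. A pure strategy specifies an infinite sequence of contest moves, so such a population contains a continuum of pure strategies.
\end{itemize}

The simplest schedule is strict alternation. Its values to the first defector and to the first cooperator, and their sum, are
\[
X=\frac{T+\beta S}{1-\beta^2},\qquad Y=\frac{S+\beta T}{1-\beta^2},\qquad K=X+Y=\frac{T+S}{\gamma}.
\]
Note that $X=T+\beta Y$, $Y=S+\beta X$ and $X>Y$. If $t+s\leq 2r$ put $z_0=r$. Otherwise let $z_0$ be the unique root in $(r,m)$ of $m-z=\gamma\sqrt{(z-r)(z-p)}$.

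\begin{theorem}
Let $p<z<t$ and $0<\beta<1$.
\begin{itemize}
\item[(a)] The population $\sigma_B$ is stable if and only if $z\geq z_0$.
\item[(b)] If $\beta(t-z)>t-r$ then $\sigma_C$ is stable.
\end{itemize}
For the remaining parts suppose that $\beta(t-z)<t-r$, that is, $R<\gamma T$.
\begin{itemize}
\item[(c)] If $z<z_0$, no population of finitely many pure strategies is stable.
\item[(d)] If $\beta(t-z)<z-s$, that is, $Y<0$, no sociable population is stable.
\item[(e)] Let $t+s\geq 2r$. There is a stable turn-taking population if $Y>0$ and $XY>RP$, and also if $\beta^2(t-z)>z-s$. If $XY<RP$ and $\beta^2(t-z)<z-s$, no sociable population is stable.
\end{itemize}
\end{theorem}

The main step in the proof is to show that, in the ranges covered by the negative statements, a stable population cannot reward an exploited player better than strict alternation does. The second sufficient condition in (e) comes from the schedule in which the defector is player $1,2,2,1,1,2,2,\dots$. It is not redundant: for $(t,r,p,s)=(100,2,1,0)$, $\beta=0.99$ and $z=49.49$ it holds and the first fails. Part (e) says that, boundary curves apart, nothing more elaborate enlarges the region of stable association.

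The only open region which Theorem 1 leaves undecided is the curvilinear triangle
\begin{equation}
z>p,\qquad z-s<\beta(t-z)<t-r \label{tri}
\end{equation}
in games with $t+s<2r$. It is empty if $t+s\leq r+p$, which includes every game in which a cooperator pays a fixed cost to confer a fixed benefit. The questions raised in the introduction can be answered for all payoffs.

\begin{theorem}
Let $t>r>p>s$.
\begin{itemize}
\item[(a)] For every $\beta\in(0,1)$ there is a $z_1<z_0$ such that no population is stable when $z_1<z<z_0$.
\item[(b)] There are parameter values with $p<z<t$ and $\beta(t-z)<t-r$ at which some sociable population is stable if and only if $t+s>r+p$.
\end{itemize}
\end{theorem}

Theorem 1(d) is not merely a statement about incentives. For the payoffs used in \cite{KW}, appendix C gives a Nash equilibrium which does better than living alone although both $R<\gamma T$ and $Y<0$. In it, a player whose turn it is to defect sometimes waits for a round. Such a favour costs the giver nothing but matters to the partner, and this is the kind of behaviour that stability excludes.

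\section*{Introducing pauses}

When $t+s<2r$, a group of mutants can profit from runs of contests in which both partners cooperate. This can be prevented by a \emph{pause}: a fixed number of rounds of mutual defection after each tied contest. Since $p<z$, however, the partners will only sit through a pause if the next contest is valuable enough. For a pause of one round it must be worth at least
\[
e=\frac{z-p}{\beta}.
\]
For the payoffs of \cite{KW} this conflict divides the triangle (\ref{tri}).

\begin{theorem}
Let $(t,r,p,s)=(5,3,1,0)$ and $1<z<\beta(5-z)<2$. If
\begin{equation}
(e-Y)(X-e)<(1+\beta)\,e\,(3-z-e) \label{yes}
\end{equation}
then a turn-taking population with pauses of one round is stable. If
\begin{equation}
(e-Y)(5-z-e)>(1+\beta)\,e\,(2-e) \label{no}
\end{equation}
then no population is stable.
\end{theorem}

For example, when $\beta=\frac12$ condition (\ref{yes}) holds at $z=\frac65$ and condition (\ref{no}) holds at $z=\frac32$. We have not decided the strip in which neither holds. The results for these payoffs are collected in table 1.

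\begin{center}
\begin{tabular}{|l|l|}
\hline
Parameters & Stable populations\\ \hline
$3\leq z<5$ & only $\sigma_B$\\
$1<z<3$, $\beta(5-z)>2$ & include $\sigma_C$\\
$1<z<3$, $\beta(5-z)<\min(2,z)$ & none\\
triangle (\ref{tri}) with (\ref{yes}) & exist, and all are infinitely polymorphic\\
triangle (\ref{tri}) with (\ref{no}) & none\\
rest of the triangle & none finite; otherwise undecided\\ \hline
\end{tabular}

\smallskip
Table 1. Stability against all strategies when $(t,r,p,s)=(5,3,1,0)$.
\end{center}

\smallskip
The polymorphism of \cite{KW} occurs in their region VI, where $1<z<3$ and $\beta(5-z)<2$. No finite polymorphism is stable anywhere in that region. In the part with $z\geq2$, which contains their example $z=2.5$, $\beta=0.75$, no population of any kind is stable.

\section*{Discussion}

An outside option better than mutual defection removes the stable population of defectors. We have shown that it need not supply another stable population in its place. For $z$ just below $z_0$, mutants who work together can invade a solitary population, but no way of working together is stable.

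The threshold in Theorem 1(b) is not new. It appears in \cite{KW}, and Fujiwara-Greve and Yasuda \cite{FY} study how fixed and random outside options move the threshold for permanent mutual cooperation. Wilson and Wu \cite{WW} examine termination theoretically and experimentally. For the ordinary iterated game, Stahl \cite{St} describes how equilibrium payoffs depend on the discount factor. Our negative results differ in excluding every sociable population, however it behaves.

Neutral stability has mainly been studied in models where separated players find new partners, so that the value of leaving depends on the population. Fujiwara-Greve and Okuno-Fujiwara \cite{FO} find polymorphisms which are stable in their sense. Vesely and Yang \cite{VY1,VY2} consider the stability of equilibria with break-up, and conventions which include alternation. Izquierdo, Izquierdo and van Veelen \cite{IIV} and Izquierdo and Izquierdo \cite{II} prove existence theorems; see also Graser et al.\ \cite{GFGV}. We know of no earlier determination of where stable populations exist when the outside payoff is fixed.

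Several of our tools have a history. Randomizing until symmetry is broken and then following a schedule is studied as an equilibrium by Bhaskar \cite{Bh}, Lau and Mui \cite{LM}, and Kuzmics, Palfrey and Rogers \cite{KPR}. What we add is its stability against all mutants in the presence of the outside option, and the role of pauses. Lemma 1 is Robson's secret handshake \cite{Ro}, which to our knowledge was first applied to break-up in \cite{VY1}. Lemma 2 is related to Selten's argument for asymmetric conflicts \cite{Se} and to Lorberbaum's for completely mixed strategies \cite{Lo}. Bounding extreme continuation payoffs is in the spirit of Abreu, Pearce and Stacchetti \cite{APS}.

We have not treated all the boundary curves, and the triangle (\ref{tri}) is only partly resolved when $r+p<t+s<2r$. Nor do our results describe the long-run motion of a population when nothing is stable.

\section*{Appendix A}

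Here we prove Theorem 1, apart from the existence statements in (e).

\begin{proof}[Proof of Theorem 1(a) and (b)]
Every payoff involving $\sigma_B$ is $0$, so $\sigma_B$ is stable if and only if $\pi(\tau,\tau)\leq0$ for all $\tau$. The condition $z\geq z_0$ says that $R\leq0$ and $K\leq2\sqrt{RP}$. If it fails, then
\begin{equation}
q^2R+(1-q)^2P+q(1-q)K \label{form}
\end{equation}
is positive for some $q\in[0,1]$. This is $\pi(\tau,\tau)$ for the population which holds one contest, breaks up after a tie and otherwise alternates. Suppose instead that the condition holds. The joint payoff from the first round with unequal actions onwards is then at most $\max(K,0)$. Summing over the histories in which the actions have so far agreed, any $\pi(\tau,\tau)$ is bounded by a sum of non-negative multiples of expressions (\ref{form}), with $K$ replaced by $\max(K,0)$. None of these is positive.

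If $R>\gamma T$, defecting or breaking up against $\sigma_C$ yields at most $T<R/\gamma$. A best reply therefore cooperates for ever, both with $\sigma_C$ and with itself. This gives (b).
\end{proof}

Now let $\sigma$ be stable, and consider two players who use it. A \emph{history} is a finite list of outcomes of $G_1$, with player 1's action written first. It is \emph{symmetric} if all its outcomes are $CC$ or $DD$. It is \emph{active} if it occurs with positive probability and both players then associate with positive probability. The histories \emph{below} $h$ are the active histories which begin with $h$, including $h$ itself.

At an active history, conditional on association, let $q_i$ be the probability that player $i$ cooperates and let $v_i$ be that player's expected payoff from then on. Player $i$ \emph{mixes} if $0<q_i<1$. Let $w_i(ab)$ be the payoff from the next period onwards after the outcome $ab$. At symmetric histories we drop the subscripts on $q$ and $v$. Since $\sigma$ is a best reply to itself and breaking up is always possible, the following hold, where $j$ is the partner of $i$.

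\begin{itemize}
\item[(N1)] $v_i\geq0$. If $ab$ has positive probability, then $w(ab)$ is zero or is a multiple, by a factor in $(0,1]$, of the vector $v$ at the next history, which is then active.
\item[(N2)] Each action that $i$ uses with positive probability yields $v_i$.
\item[(N3)] $v_i\geq q_jT+(1-q_j)P$.
\end{itemize}

\begin{lemma}
If $z<z_0$, every symmetric history which occurs with positive probability is active.
\end{lemma}

\begin{proof}
Otherwise $\sigma$ breaks up with certainty at such a history $h$. Choose $\tau'$ with $\pi(\tau',\tau')>0$, and let $\tau$ agree with $\sigma$ except that it starts to play $\tau'$ at $h$. Then $\pi(\tau,\sigma)=\pi(\sigma,\tau)=\pi(\sigma,\sigma)<\pi(\tau,\tau)$, contrary to stability.
\end{proof}

\begin{proof}[Proof of Theorem 1(c)]
By Lemma 1 there is an infinite chain of symmetric active histories, each extending the last by one round. The set of pure strategies of $\sigma$ consistent with these histories decreases along the chain. If it is finite it is eventually constant, and from then on play follows the chain with certainty. There $v\leq R/\gamma<T$, so by (N3) no round is $CC$. Hence $v=P/\gamma<0$, contradicting (N1).
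\end{proof}

\begin{lemma}
Suppose the players mix at a symmetric active history $h$. If a player mixes at an asymmetric history $h'$ below $(h,CC)$, then the partner's expected payoff at $h'$ is the same whichever action that player takes.
\end{lemma}

\begin{proof}
Say player 1 mixes at $h'$. Let $\Delta_i$ be the change in player $i$'s expected payoff at $h'$ when player 1 takes $C$ instead of $D$. By (N2), $\Delta_1=0$. Let $q$ be the probability of cooperation at $h$. Form $\tau$ from $\sigma$ by raising the probability of cooperation by $\varepsilon$ at $h$ and by $\eta$ at $h'$. By (N2), $\pi(\tau,\sigma)=\pi(\sigma,\sigma)$.

If the two players use parameters $(\varepsilon_1,\eta_1)$ and $(\varepsilon_2,\eta_2)$, then $\eta_1$ acts at $h'$ and $\eta_2$ acts at its mirror image. No play passes through both. The part of player 1's payoff which involves the $\eta_i$ is therefore $c(q+\varepsilon_1)(q+\varepsilon_2)(\eta_1\Delta_1+\eta_2\Delta_2)$, with $c>0$. The rest is affine in each $\varepsilon_i$. It follows that
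\[
\pi(\tau,\tau)-\pi(\sigma,\tau)=c_0\varepsilon^2+c\,\varepsilon(q+\varepsilon)\,\eta\Delta_2
\]
for a constant $c_0$. If $\Delta_2\neq0$, fix a small $\eta$ with $\eta\Delta_2>0$. The right side is then positive for small $\varepsilon>0$, contrary to stability.
\end{proof}

\begin{lemma}
Let $R<\gamma T$, let $h$ be active, and let $M_i$ be the supremum of $v_i$ below $h$. At every history below $h$ with $v_i$ close enough to $M_i$, we have $q_i=0$ and $q_j>0$. There the continuation payoff of $j$ after cooperating is at least $|S|/\beta$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\min(\gamma T-R,\gamma P-S)>0$. If $q_i>0$, then (N2) and (N3) give
\[
v_i\leq q_jR+(1-q_j)S+\beta M_i\leq\gamma v_i-\varepsilon+\beta M_i ,
\]
so $v_i\leq M_i-\varepsilon/\beta$. If $q_j=0$, then $v_i\leq P+\beta M_i\leq M_i+P$. This proves the first assertion. The second follows from $0\leq v_j=S+\beta w_j$.
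\end{proof}

Put $U=\max(2R,T+S,0)$, so that $v_1+v_2\leq U/\gamma$ at every active history. At a symmetric active history where the players mix, write $x=T+\beta w_1(DC)$ and $y=S+\beta w_2(DC)$. These are the payoffs to the defector and to the cooperator if the actions differ.

\begin{lemma}
Suppose that $\sigma$ is stable and sociable, that $R<\gamma T$, and that
\begin{equation}
\beta^2U<(1-\beta^2)|S| . \label{star}
\end{equation}
Then $Y\geq0$. Moreover there is a symmetric active history $h_*$ such that $y\leq Y$ and $x+y\leq K$ at every symmetric history below $h_*$ where the players mix.
\end{lemma}

\begin{proof}
By Lemma 3 there is an asymmetric history below every active history, since $q_1=q_2$ at symmetric ones. In particular the players mix at some symmetric active history $h$. If $R>0$ take $h_*=(h,CC)$, which is active by Lemma 1. If $R\leq0$ take the empty history.

Fix an asymmetric history $h_0$ below $h_*$. Let $M$ and $\mu$ be the suprema below $h_0$ of $\max(v_1,v_2)$ and of $\min(v_1,v_2)$. Put $y^*=S+\beta M$. This bounds the payoff of a player who cooperates against a defection. Lemma 3 gives $y^*\geq0$, while $M\leq U/\gamma$ and (\ref{star}) give $y^*<|S|/\beta$.

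We claim that at every history below $h_0$
\begin{equation}
\min(v_1,v_2)\leq\max(y^*,\beta\mu). \label{min}
\end{equation}
If $q_1=q_2=0$, the left side is at most $P+\beta\mu$. If exactly one player defects with certainty, the other receives at most $y^*$. So let $q_1,q_2>0$.

If $R\leq0$, choose $i$ with $w_i(CC)\leq\mu$. Evaluating $v_i$ by the action $C$ gives (\ref{min}).

If $R>0$, then $U/\gamma<2T$. This is immediate when $U=2R$. When $U=T+S$, condition (\ref{star}) reads $\beta^2T+S<0$, so $U/\gamma<(1+\beta)T$. We may thus suppose that $v_2<T$. By (N3), $q_1<1$, so player 1 mixes. By Lemma 2 we may compute $v_2$ as if player 1 defected:
\[
v_2=q_2\bigl(S+\beta w_2(DC)\bigr)+(1-q_2)\bigl(P+\beta w_2(DD)\bigr).
\]
If $v_2>y^*$, this forces $q_2<1$ and $P+\beta w_2(DD)\geq v_2$. Player 2's action $D$ then yields at least $q_1T+(1-q_1)v_2>v_2$, contradicting (N2). Hence $v_2\leq y^*$, and (\ref{min}) is proved.

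Since $y^*\geq0$, taking suprema in (\ref{min}) gives $\mu\leq y^*$. Suppose, without loss of generality, that $M=M_1$. At a history with $v_1$ close to $M$, Lemma 3 gives $q_1=0$ and $w_2(DC)\geq|S|/\beta>\mu$. Therefore $w_1(DC)\leq\mu\leq y^*$, and $v_1\leq\max(T+\beta y^*,P+\beta M)$. As $P+\beta M<M$, we obtain
\[
M\leq T+\beta y^*=T+\beta S+\beta^2M .
\]
Thus $M\leq X$ and $0\leq y^*\leq Y$.

We have shown that $\max(v_1,v_2)\leq X$ and $\min(v_1,v_2)\leq Y$ at every asymmetric history below $h_*$. Consequently $y\leq S+\beta X=Y$ and $x+y\leq T+S+\beta K=K$.
\end{proof}

\begin{proof}[Proof of Theorem 1(d)]
Let $Y<0$, so that $\beta T<|S|$. Then $\beta^2T+S<0$, and also $2\beta^2R<2\beta^2\gamma T<2\beta\gamma|S|<(1-\beta^2)|S|$. Thus (\ref{star}) holds whichever value $U$ takes. A stable sociable population would now give $Y\geq0$ by Lemma 4.
\end{proof}

\begin{proof}[Proof of the negative statement in Theorem 1(e)]
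Here $U=\max(T+S,0)$, so (\ref{star}) holds. Suppose a stable sociable population exists. Lemma 4 gives $Y\geq0$, so $RP>XY\geq0$ and $R<0$. Let $V$ be the supremum of $v$ over the symmetric histories below $h_*$, and choose one of them with $v\geq\beta V$. The players mix there, since otherwise $v\leq R+\beta V$. By (N2),
\[
\beta V\leq q(R+\beta V)+(1-q)y,\qquad \beta V\leq qx+(1-q)(P+\beta V).
\]
Hence $(1-q)y\geq q|R|$ and $qx\geq(1-q)|P|$, so $xy\geq RP$. But $0<y\leq Y<K/2$ and $x\leq K-y$, so $xy\leq Y(K-Y)=XY<RP$, a contradiction.
\end{proof}

\section*{Appendix B}

Here we construct the stable turn-taking populations. Call a schedule \emph{viable} if both players' remaining payoffs are positive in every round, including the first. Let $x$ and $y$ be its values to the first defector and the first cooperator. Then $x>T$, $y>0$ and $x+y=K$. For a pause of $k\geq0$ rounds denote
\[
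\delta=\beta^{k+1},\qquad b_k=\sum_{n=1}^k\beta^n,\qquad \alpha_1=m-r+(m-p)b_k,\qquad \alpha_2=(m-p)(1+b_k).
\]

\begin{lemma}
Let $R<\gamma T$. Suppose that a viable schedule and an integer $k\geq0$ satisfy
\begin{equation}
\frac{Pb_k}{\beta}+\beta^k\,\frac{xy-RP}{K-R-P}>0 , \label{afford}
\end{equation}
and that for some real $\kappa$ the matrix
\begin{equation}
\begin{bmatrix}\alpha_1+(1-\delta)\kappa&\kappa\\ \kappa&\alpha_2+(1-\delta)\kappa\end{bmatrix} \label{matrix}
\end{equation}
is positive semidefinite. Then, for some $q\in(0,1)$, the turn-taking population with this schedule and pauses of $k$ rounds is stable.
\end{lemma}

\begin{proof}
Suppose a tied contest is followed by a continuation payoff $c$, where $0\leq c<\bar c=\min(x-R,y-P)/\beta$. The two contest moves are equally good when
\[
q=\frac{y-P-\beta c}{K-R-P-2\beta c}\in(0,1),
\]
and the contest is then worth
\[
V(c)=q(R+\beta c)+(1-q)y=qx+(1-q)(P+\beta c).
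\]
We need $c=Pb_k/\beta+\beta^kV(c)$. At $c=0$ the right side is positive, by (\ref{afford}). Near $\bar c$ it is less than $c$. Indeed, if $\beta\bar c=x-R$ then $V(c)<x<\bar c$, because $R<\gamma x$. Otherwise $q\to0$ and $V(c)\to y<\bar c$. There is thus a solution with $c>0$. Let $\sigma$ be the resulting population.

Every remaining payoff under $\sigma$ is positive, in pauses and contests as well as in the schedule. Breaking up yields $0$. Cooperating in a pause yields $S$, and defecting out of turn yields $P$. Cooperating when it is one's turn to defect yields $R$, instead of more than $T$. So every departure is strictly harmful. Hence $\sigma$ is a best reply to itself, and any best reply $\tau$ differs from it, in effect, only in its contest moves. Since $\sigma$ uses both moves in every contest, $\tau$ makes no departure against $\tau$ either.

For a finite word $u$ in the letters $C$ and $D$, let $\tau(u)$ be the probability that $\tau$ makes the moves $u$ in its first $|u|$ contests, if its partner matches them. Put $\nu(u)=\tau(u)-\sigma(u)$. Then $\nu(u)=\nu(uC)+\nu(uD)$, and $\nu$ vanishes on the empty word. By bilinearity and $\pi(\tau,\sigma)=\pi(\sigma,\sigma)$,
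\[
\pi(\tau,\tau)-\pi(\sigma,\tau)=\sum_u\delta^{|u|}Q\bigl(\nu(uC),\nu(uD)\bigr),
\]
where $Q(a,b)=(R+Pb_k)a^2+(P+Pb_k)b^2+Kab$. With $G=K/2+\kappa$, the condition on (\ref{matrix}) says precisely that
\[
Q(a,b)\leq G\bigl((a+b)^2-\delta(a^2+b^2)\bigr)\quad\text{for all }a,b .
\]
Put $N_n=\delta^n\sum_{|u|=n}\nu(u)^2$. The sum over $u$ is at most $G\sum_n(N_n-N_{n+1})$. This is zero, because $N_0=0$ and $0\leq N_n\leq4\delta^n$.
\end{proof}

\begin{proof}[Proof of the existence statements in Theorem 1(e)]
Take $k=0$ and $\kappa=0$. The matrix (\ref{matrix}) is positive semidefinite because $m\geq r$, and (\ref{afford}) reads $xy>RP$. If $Y>0$ and $XY>RP$, use strict alternation.

If $\beta^2T+S>0$, use the schedule $1,2,2,1,1,2,2,\dots$. A player who is about to cooperate twice has remaining payoff $w=(1+\beta)(S+\beta^2T)/(1-\beta^4)>0$. The other remaining payoffs are
\[
x=T+\beta w,\qquad T+\beta x,\qquad y=S+\beta T+\beta^2x>\beta T .
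\]
The schedule is therefore viable. Both $x$ and $y$ exceed $|S|$, so $xy>S^2>RP$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) By Theorem 1(a) we need only exclude sociable populations for $z$ just below $z_0$. The hypotheses of the negative statements in Theorem 1(d) and (e) depend on $z$ through strict inequalities, so it suffices to check them at $z=z_0$. There $R\leq0<\gamma T$. If $t+s\leq2r$, then $S+\beta T<S+T\leq0$ and part (d) applies. If $t+s>2r$, then $RP=K^2/4>XY$. Also $\beta^2T<|S|$, for otherwise $K\geq(1+\beta)T>2|S|>2\sqrt{RP}$. So part (e) applies.

(b) If $t+s\leq r+p$, then $\beta(t-z)<t-r\leq p-s<z-s$ and Theorem 1(d) applies. If $t+s>r+p$, choose $\beta$ with $p-s<\beta(t-p)<t-r$. Since $m>p$, we have $\alpha_1+\alpha_2\geq t+s-r-p>0$ for all $k$. As $k\to\infty$, the determinant of (\ref{matrix}) tends to $\kappa(\alpha_1+\alpha_2)+\alpha_1\alpha_2$, with the limiting values of the $\alpha_i$. So (\ref{matrix}) is positive definite if we take first $\kappa$ and then $k$ large. This matrix does not involve $z$. At $z=p$ the inequalities $R<\gamma T$, $Y>0$ and (\ref{afford}) all hold for strict alternation. They persist for slightly larger $z$, and Lemma 5 applies.
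\end{proof}

\section*{Appendix C}

In this appendix $(t,r,p,s)=(5,3,1,0)$.

\begin{proof}[Proof of Theorem 3]
The hypotheses give $\beta>\frac14$, $Y>0$ and $0<R<\gamma T$. Note that $e-P=(1+\beta)e$ and $R-\gamma e=2-e$.

For the first statement, use Lemma 5 with strict alternation and $k=1$. Condition (\ref{afford}) becomes $XY-RP>e(K-R-P)$, which rearranges to (\ref{yes}). We have $\alpha_1=(3\beta-1)/2$ and $\alpha_2=3(1+\beta)/2$. If $\beta\geq\frac13$ take $\kappa=0$. Otherwise take $\kappa=\frac12$, for which the diagonal entries of (\ref{matrix}) exceed $\frac14$ and $1$ respectively.

Now assume (\ref{no}) and suppose that $\sigma$ is stable. It is sociable by Theorem 1(a). We have $e<z/\beta<T$ and $e<(z-1)(5-z)/z<2$, so (\ref{no}) implies $e>Y$. This is equivalent to $(1+\beta)z>1+4\beta^2$. Since $U=2R$ and
\[
2\beta^2R/\gamma<2\beta^2T<4\beta\leq1+4\beta^2<(1+\beta)z ,
\]
condition (\ref{star}) holds. Take $h_*$ from Lemma 4, and let $V$ be the supremum of $v$ over the symmetric histories below it. Then $V\leq R/\gamma<T$, so by (N3) none of them has $q=1$.

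We next show that none has $q=0$. If one did, then $0\leq P+\beta V$, so $V\geq e>Y$. Histories with $q=0$ have $v\leq P+\beta V<V$, so $V$ is approached through histories where the players mix. Passing to the limit in (N2) and (N3) gives a $q\in[0,1]$ with
\[
V-Y\leq q(R+\beta V-Y),\qquad q(T-P)\leq V-P .
\]
Eliminating $q$ yields $\psi(V)\leq0$, where
\[
\psi(a)=(a-Y)(T-a)-(a-P)(R-\gamma a).
\]
But $\psi$ is concave, $\psi(e)>0$ by (\ref{no}), and $\psi(R/\gamma)>0$ because $Y<R/\gamma<T$. Since $e\leq V\leq R/\gamma$, this is a contradiction.

The players therefore mix at every symmetric history below $h_*$. By Lemma 1, every word $u$ in $C$ and $D$, played by both partners after $h_*$, gives an active history $h_*u$. We use this to construct an invader. Choose $\theta>1$ with $\theta^2+(1-\theta)^2=1/\beta$. Then $\theta<2$, since $\beta>\frac14$. Define $\nu(C)=1$ and $\nu(D)=-1$, and for non-empty $u$ put
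\[
\nu(uC)=\theta\nu(u),\qquad \nu(uD)=(1-\theta)\nu(u).
\]
Consider the probability that a $\sigma$-player makes all the moves of $h_*u$ against a partner who matches them, and the probability that it does so and then associates. Both are positive. For $1\leq|u|\leq N$, add $\varepsilon\nu(u)$ to both, and leave all other conditional behaviour unchanged. For small $|\varepsilon|$ this defines a population $\tau$. The payoff $\pi(\tau,\sigma)$ is affine in $\varepsilon$ and maximal at $0$, so it is constant. By bilinearity, $\pi(\tau,\tau)-\pi(\sigma,\tau)$ equals $\varepsilon^2\beta^{|h_*|}$ times
\begin{multline*}
\sum_{|u|<N}\beta^{|u|}\Bigl(R\,\nu(uC)^2+P\,\nu(uD)^2+(x_u+y_u)\,\nu(uC)\nu(uD)\Bigr)\\
+\beta^N\sum_{|u|=N}v_u\,\nu(u)^2 ,
\end{multline*}
where the subscript $u$ refers to the history $h_*u$. Here $v_u\geq0$, $x_u+y_u\leq K$ and $\nu(uC)\nu(uD)<0$. Also $\sum_{|u|=n}\nu(u)^2=2\beta^{1-n}$ for $n\geq1$. The expression is therefore at least $R+P-K+2\beta(N-1)\varphi$, where
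\[
\varphi=R\theta^2+P(1-\theta)^2+K\theta(1-\theta)=\tfrac12\bigl(\theta^2-3(\theta-1)^2\bigr).
\]
The second equality uses $2\theta(1-\theta)=-\gamma/\beta$. Since $1<\theta<2$ we have $\varphi>0$. So $\tau$ invades when $N$ is large, and $\sigma$ is not stable.
\end{proof}

Finally we give the equilibrium mentioned after Theorem 2. Let $z=2$ and $\beta=\frac{13}{20}$. Then $(T,R,P,S)=(3,1,-1,-2)$, $R<\gamma T$ and $Y<0$. Put $q'=\frac{20}{169}$ and $q''=\frac{660}{2197}$, both of which are less than $\frac13$.

In phase $E(q)$ one player, the leader, cooperates with probability $q$, and the other, the follower, cooperates with certainty. If the leader defects, the roles are exchanged and $E(q')$ follows. If the leader cooperates, there is one round in which the leader defects and the follower cooperates; the roles are then exchanged and $E(q'')$ follows. Any departure leads to break-up.

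The leader is indifferent, since
\[
3+\beta q'=1+3\beta+\beta^2q''=\tfrac{40}{13}.
\]
An exploited follower receives $-2+\frac{40}{13}\beta=0$, so the follower's payoff in $E(q)$ is indeed $q$. This exceeds the payoff $4q-1$ from defecting. In the intermediate round a change of action would give the leader $1$ and the follower $-1$, so neither gains.

In the first period let each player cooperate with probability $\frac{13}{40}$. They break up after a tie, and otherwise the cooperator becomes leader in $E(q')$. Both opening moves yield $\frac{13}{40}>0$. This is therefore a sociable Nash equilibrium, at parameter values for which no population is stable.

\end{document}
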